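# SHARP CONDITIONS FOR THE GLOBAL CONVERGENCE OF THE DAI–YUAN CONJUGATE GRADIENT METHOD WITH VARIABLE SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Ni and Zeng proved the global convergence of a Dai–Yuan method with variable diagonal scaling, assuming a Lipschitz gradient and a restart whenever a certain test fails. In this paper, we study how far that test can be relaxed and when it can be removed. The scaling matrices are arbitrary symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. The test is given a tolerance $\tau_k$ and is evaluated in a metric that may drift at a rate $\rho_k$. For functions that are bounded below and whose gradient is uniformly continuous on the level set, we prove $\liminf\|g_k\|=0$ whenever an explicit series diverges. There is one series for the Wolfe conditions and another for the strong Wolfe conditions. In dimension at least two, both criteria are also necessary for such a guarantee when $\rho_k\equiv0$ and $\tau_k\to0$, and when $\tau_k\equiv0$ and $\limsup k\rho_k<2$. Sharp thresholds follow for the method without restarts.

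*Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C30, 49M37.

*Key words and phrases.* Variable scaling, conjugate gradient, restart, Wolfe conditions, global convergence.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has a continuous gradient $g$. A conjugate gradient (CG) method for (1) starts with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and use $\|\cdot\|$ for the Euclidean and spectral norms. Given $0<\delta<\sigma<1$, the Wolfe conditions on $\alpha_k>0$ are

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{4}$$

The strong Wolfe conditions consist of (3) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{5}$$

Global convergence means that $g_k=0$ for some $k$ or $\liminf_{k\to\infty}\|g_k\|=0$.

Dai and Yuan [5] found a CG formula that is globally convergent under (3) and (4) when $f$ is bounded below and $g$ is Lipschitz continuous. Its scaled form is

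$$\hat d_k=-\Lambda_kg_k+\hat\beta_kd_{k-1},\qquad \hat\beta_k=\frac{g_k^T\Lambda_kg_k}{d_{k-1}^Ty_{k-1}},\tag{6}$$

where $\Lambda_k$ is symmetric and, for fixed constants $0<m<1<M$,

$$mI\preceq\Lambda_k\preceq MI.\tag{7}$$

We call the choice $d_k=\hat d_k$ for all $k\ge1$ the *unrestarted method*. For constant $\Lambda_k$, a change of variables reduces (6) to the Dai–Yuan formula. No such reduction is available when $\Lambda_k$ varies.

Zhou, Ni and Zeng [14] built diagonal matrices $\Lambda_k$ from the method of moving asymptotes [12, 13]. Their Algorithm SMCGMA accepts $\hat d_k$ only if

$$g_k^T\Lambda_k\hat d_k\ge\frac{g_k^T\Lambda_kg_k}{\|g_k\|^2}\,g_k^T\hat d_k,\tag{8}$$

and otherwise restarts with $-\Lambda_kg_k$. Their main result [14, Theorem 3.5] is global convergence under the assumptions of [5].

Changing metrics have been handled in several other ways. Hager and Zhang [6] and Caliciotti, Fasano and Roma [2] analysed variable preconditioners for other CG formulas. Sato [11] extended the Dai–Yuan theorem to manifolds by rescaling the transported direction so that its norm cannot increase. For variable metric splitting methods, Combettes and Vũ [3] used the condition $\Lambda_{k-1}\preceq(1+\rho_k)\Lambda_k$ with $\sum\rho_k<\infty$. Knyazev and Lashuk [7] showed that variable preconditioning can slow linear CG to the speed of steepest descent. In other directions, Li, Ni and Zhang [8] avoided the Lipschitz assumption by designing a new CG parameter, and Lucambio Pérez and Prudente [9] found that the Wolfe and strong Wolfe conditions give different convergence results for the Dai–Yuan method in vector optimization. We know of no published result that determines how much variation of $\Lambda_k$ the formula (6) tolerates.

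In this paper, we replace (8) by a family of tests that contains it, and prove a convergence criterion for each of the two line searches (Theorem 3.4). The theorem of [14] is the case in which all new parameters vanish. Our result allows nondiagonal matrices and needs only a lower bound on $f$ and uniform continuity of $g$ on the level set. Under mild decay assumptions, the criteria are exact in each of the two parameter sequences separately (Theorems 4.2 and 4.3). For the unrestarted method with (7), on this class of functions and with $n\ge2$, we obtain the following thresholds.

| Hypothesis for large $k$ | Line search | Always converges | Can fail |
|---|---|---|---|
| $\Lambda_{k-1}\preceq(1+c/k)\Lambda_k$ | Wolfe or strong Wolfe | $c\le1$ | $c>1$ |
| $\Vert\Lambda_k-I\Vert\le c/\sqrt k$ | Wolfe | $c\le1$ | $c>1$ |
| $\Vert\Lambda_k-I\Vert=O((\log k)^c/\sqrt k)$ | strong Wolfe | $c\le1/2$ | $c>1/2$ |

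The failures already occur with diagonal matrices and Lipschitz gradients.

## 2. The algorithm

For a positive definite matrix $A$, let $\|v\|_A=(v^TAv)^{1/2}$. Let $\{\tau_k\}_{k\ge1}$ and $\{\rho_k\}_{k\ge1}$ be nonnegative sequences. We compare $\Lambda_k$ with a symmetric reference matrix $B_k$ satisfying

$$mI\preceq B_k\preceq MI\quad(k\ge0),\qquad B_{k-1}\preceq(1+\rho_k)B_k\quad(k\ge1).\tag{9}$$

The second condition is that of [3], without summability. Define

$$\theta_k=\frac{g_k^T\Lambda_kg_k}{g_k^TB_kg_k},\qquad w_k=\theta_k^{-1}\Lambda_kg_k-B_kg_k.\tag{10}$$

We accept $\hat d_k$ if

$$w_k^TB_k^{-1}\hat d_k\ge-\tau_k\|g_k\|_{B_k}\|\hat d_k\|_{B_k^{-1}}.\tag{11}$$

For $B_k=I$ and $\tau_k=0$, this is exactly (8). Since $g_k^Tw_k=0$, it then reads $\hat\beta_kw_k^Td_{k-1}\ge\theta_k\|w_k\|^2$. Wolfe steps give $\hat\beta_k>0$, so (8) forces a restart whenever $w_k\ne0$ and $w_k^Td_{k-1}\le0$, however close $\Lambda_k$ is to $I$.

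In contrast, the Cauchy–Schwarz inequality shows that (11) holds automatically if

$$\|w_k\|_{B_k^{-1}}\le\tau_k\|g_k\|_{B_k}.\tag{12}$$

Condition (12) says that the angle between $B_k^{-1/2}\Lambda_kg_k$ and $B_k^{1/2}g_k$ is at most $\arctan\tau_k$.

We refer to the resulting relaxed scaled Dai–Yuan method as RSDY.

**Algorithm RSDY**

**Step 1** *Start.* Choose $x_0$ and $B_0$. Set $k=0$ and $d_0=-g_0$. Stop if $g_0=0$.

**Step 2** *Line search.* Find $\alpha_k>0$ satisfying (3) and (4), and compute $x_{k+1}$ by (2). Increase $k$ by one. Stop if $g_k=0$.

**Step 3** *Scaling.* Choose, by any rule, symmetric matrices $\Lambda_k$ and $B_k$ satisfying (7) and (9).

**Step 4** *Direction.* Compute $\hat d_k$ by (6). If (11) holds, set $d_k=\hat d_k$. Otherwise restart with $d_k=-\Lambda_kg_k$. Go to Step 2.

Every run of SMCGMA is a run of RSDY with $B_k=I$ and $\tau_k=\rho_k=0$. For diagonal matrices, Step 4 costs $O(n)$ operations. Our criteria involve the products

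$$Q_k=\prod_{i=1}^k(1+\rho_i),\qquad P_k=Q_k\prod_{i=1}^k(1+\tau_i^2),\qquad P_0=Q_0=1.\tag{13}$$

## 3. Convergence analysis

In the following lemmas, the sequences are generated by Algorithm RSDY and $g_k\ne0$ for all $k$. The letter $C$ denotes positive constants that do not depend on the iteration index. Put

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad a_k=y_{k-1}^Tu_{k-1}=1+g_k^Tu_{k-1},\qquad q_k=\frac{\Lambda_kg_k}{g_k^T\Lambda_kg_k},\tag{14}$$

so that $g_k^Tu_k=-1$ and $g_k^Tq_k=1$. The first lemma restates the descent properties from [5, 14] in this notation.

**Lemma 3.1.** *We have $g_k^Td_k<0$ for $k\ge0$. For $k\ge1$, we have $a_k\ge1-\sigma$ and*

$$u_k=\begin{cases}u_{k-1}-a_kq_k&\text{if }d_k=\hat d_k,\\-q_k&\text{at a restart.}\end{cases}\tag{15}$$

*Under the strong Wolfe conditions, also $a_k\le1+\sigma$.*

*Proof.* Clearly $g_0^Td_0<0$. Suppose that $g_{k-1}^Td_{k-1}<0$. The bounds on $a_k$ follow by dividing (4) and (5), at index $k-1$, by $-g_{k-1}^Td_{k-1}$. Formula (6) becomes

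$$\hat d_k=\frac{g_k^T\Lambda_kg_k}{a_k}\,(u_{k-1}-a_kq_k),\tag{16}$$

and $g_k^T(u_{k-1}-a_kq_k)=-1$. This proves descent and (15) when $d_k=\hat d_k$. At a restart both are immediate. ∎

We next estimate the growth of $u_k$ in the reference metric. Define

$$U_k=\|u_k\|_{B_k^{-1}},\qquad G_k=\|g_k\|_{B_k},\qquad h_k=\frac{a_k}{G_k},\qquad S_k=\Big((1+\rho_k)U_{k-1}^2+\frac{2h_k}{G_k}\Big)^{1/2}.$$

**Lemma 3.2.** *If $k\ge1$ and there is no restart at iteration $k$, then $h_k\le S_k$ and*

$$U_k\le\sqrt{S_k^2-h_k^2}+\tau_kh_k.\tag{17}$$

*Proof.* Let $z=u_{k-1}-a_kB_kg_k/G_k^2$. Since $g_k^Tu_{k-1}=a_k-1$ and $B_k^{-1}\preceq(1+\rho_k)B_{k-1}^{-1}$,

$$0\le\|z\|_{B_k^{-1}}^2=\|u_{k-1}\|_{B_k^{-1}}^2+\frac{2a_k-a_k^2}{G_k^2}\le S_k^2-h_k^2.$$

By (10), $q_k=(B_kg_k+w_k)/G_k^2$, so $u_k=z-a_kw_k/G_k^2$. The test (11) is positively homogeneous in $\hat d_k$, and therefore holds for $u_k$. Hence

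$$U_k^2=z^TB_k^{-1}u_k-\frac{a_k}{G_k^2}w_k^TB_k^{-1}u_k\le\|z\|_{B_k^{-1}}U_k+\tau_kh_kU_k.$$

Division by $U_k>0$ gives (17). ∎

The remaining results of this section use two hypotheses, both implied by those of [14].

**Assumptions.**

**A1** The function $f$ is continuously differentiable and bounded below.

**A2** The gradient $g$ is uniformly continuous on $\mathcal L=\{x:f(x)\le f(x_0)\}$.

Both hold for any continuously differentiable $f$ with $\mathcal L$ bounded.

In our notation, the Zoutendijk condition is $\sum\|u_k\|^{-2}<\infty$. Its usual proof needs a Lipschitz gradient. We recover it, with an additional weight, on any run that fails to converge.

**Lemma 3.3.** *Suppose that A1 and A2 hold and that $\|g_k\|\ge\varepsilon>0$ for all $k$. Then there are only finitely many restarts, and*

$$\sum_{k\ge1}\frac{1+h_k}{U_{k-1}^2}<\infty.\tag{18}$$

*Proof.* (i) Let $t_k=-\alpha_kg_k^Td_k>0$, so that $x_{k+1}-x_k=t_ku_k$. By (3) and A1, all iterates lie in $\mathcal L$ and $\sum t_k<\infty$.

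If $u_k$ were bounded along a subsequence, then along that subsequence $x_{k+1}-x_k\to0$, and $y_k\to0$ by A2. This contradicts $y_k^Tu_k\ge1-\sigma$. Thus $\|u_k\|\to\infty$.

The inequality $\|\Lambda_kg_k\|^2\le Mg_k^T\Lambda_kg_k$ gives

$$\|q_k\|\le K:=\varepsilon^{-1}\sqrt{M/m}.$$

Choose $k_0\ge1$ such that $\|u_k\|>K$ for $k\ge k_0$. By (15), there is no restart from $k_0$ onwards.

(ii) Fix $p\ge k_0$. Let $j\ge p$ be such that $\|g_i-g_p\|\le1/(4K)$ for $p\le i\le j$. For these $i$,

$$g_j^Tq_i=1+(g_j-g_i)^Tq_i\ge\tfrac12.$$

Using (15) and $g_j^Tu_j=g_p^Tu_p=-1$, we obtain

$$\frac12\sum_{i=p+1}^ja_i\le g_j^T(u_p-u_j)=(g_j-g_p)^Tu_p\le\frac{\|u_p\|}{4K}.$$

Consequently,

$$\sum_{i=p+1}^ja_i\le\frac{\|u_p\|}{2K},\qquad\|u_j-u_p\|\le\frac{\|u_p\|}2.\tag{19}$$

Since $a_i\ge1-\sigma$, the index $j$ cannot be arbitrarily large. So there is a first $p'>p$ with $\|g_{p'}-g_p\|>1/(4K)$, and (19) holds for $p\le j<p'$.

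(iii) By A2, there is $r>0$ such that $\|g(x)-g(x')\|\le1/(4K)$ whenever $x,x'\in\mathcal L$ and $\|x-x'\|\le r$. Therefore

$$r<\|x_{p'}-x_p\|\le\frac32\|u_p\|\sum_{k=p}^{p'-1}t_k.\tag{20}$$

For $p<k<p'$ we have $1+a_k/\|g_k\|\le Ca_k$. At the last index, (14) and (19) give

$$1+\frac{a_{p'}}{\|g_{p'}\|}\le1+\frac1\varepsilon+\|u_{p'-1}\|\le C\|u_p\|.$$

Combining these bounds with (19) and (20) yields

$$\sum_{k=p+1}^{p'}\frac{1+a_k/\|g_k\|}{\|u_{k-1}\|^2}\le\frac C{\|u_p\|}\le\frac{3C}{2r}\sum_{k=p}^{p'-1}t_k,$$

with $C$ independent of $p$. Start at $p=k_0$, repeat with $p'$ in place of $p$, and add the inequalities. The total is finite. Since $U_{k-1}^2\ge\|u_{k-1}\|^2/M$ and $G_k\ge\sqrt m\|g_k\|$, this proves (18). ∎

**Theorem 3.4.** *Suppose that A1 and A2 hold and that $\{x_k\}$ is generated by Algorithm RSDY. Assume one of the following.*

*(i) The parameters satisfy*

$$\sum_{k\ge1}\Big(\frac1{P_k}+\frac{\tau_k}{\sqrt{P_k}}\Big)=\infty.\tag{W}$$

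*(ii) The steps satisfy the strong Wolfe conditions, and*

$$\sum_{k\ge1}\frac1{Q_k}\Big(1+\sum_{i=1}^k\frac{\tau_i}{\sqrt{Q_i}}\Big)^{-2}=\infty.\tag{S}$$

*Then $g_k=0$ for some $k$, or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* If the conclusion is false, then $\|g_k\|\ge\varepsilon>0$ for all $k$. By Lemma 3.3, (18) holds and there is no restart after some index $k_0$. Since $G_k\ge\sqrt m\,\varepsilon$, the numbers $\mu_k=2h_k/(G_kU_{k-1}^2)$ are summable. Thus $\prod(1+\mu_k)<\infty$, and

$$U_{k-1}^2\le S_k^2\le(1+\rho_k)(1+\mu_k)U_{k-1}^2.\tag{21}$$

(i) For $k>k_0$, put $\varphi_k=\arcsin(h_k/S_k)$ and $\psi_k=\arctan\tau_k$. Inequality (17) becomes

$$U_k\le S_k(\cos\varphi_k+\tau_k\sin\varphi_k)=S_k\sqrt{1+\tau_k^2}\,\cos(\varphi_k-\psi_k).$$

Let $D_k=\prod_{i=k_0+1}^k\cos^2(\varphi_i-\psi_i)$, with $D_{k_0}=1$. Iterating and using (21), we find

$$0<U_k^2\le CP_kD_k\le CP_k\qquad(k\ge k_0).\tag{22}$$

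By (18),

$$\sum_{k\ge k_0}\frac1{P_k}\le\sum_{k\ge k_0}\frac1{P_kD_k}<\infty.\tag{23}$$

For the second part of (W), observe that

$$\frac{\tau_k}{\sqrt{P_k}}\le\frac{\sin\psi_k}{\sqrt{P_{k-1}}}\le\frac{\sin\varphi_k}{\sqrt{P_{k-1}}}+\frac{|\sin(\varphi_k-\psi_k)|}{\sqrt{P_{k-1}}}.$$

By (21) and (22), the first term on the right is at most $Ch_k/U_{k-1}^2$, which is summable by (18). For the second term, use the identity $D_{k-1}\sin^2(\varphi_k-\psi_k)=D_{k-1}-D_k$. The Cauchy–Schwarz inequality and (23) give

$$\sum_{k>k_0}\frac{|\sin(\varphi_k-\psi_k)|}{\sqrt{P_{k-1}}}\le\Big(\sum_{k>k_0}(D_{k-1}-D_k)\Big)^{1/2}\Big(\sum_{k>k_0}\frac1{P_{k-1}D_{k-1}}\Big)^{1/2}<\infty.$$

Hence the series in (W) converges, a contradiction.

(ii) Now $h_k\le\bar h:=(1+\sigma)/(\sqrt m\,\varepsilon)$ by Lemma 3.1. From (17) and (21),

$$\frac{U_k}{\sqrt{Q_k}}\le\sqrt{1+\mu_k}\,\frac{U_{k-1}}{\sqrt{Q_{k-1}}}+\bar h\,\frac{\tau_k}{\sqrt{Q_k}}\qquad(k>k_0).$$

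It follows that $U_k\le C\sqrt{Q_k}\,\big(1+\sum_{i=1}^k\tau_i/\sqrt{Q_i}\big)$. Then (S) gives $\sum U_k^{-2}=\infty$, contrary to (18). ∎

For $\tau_k=\rho_k=0$ we have $P_k=1$, so part (i) contains [14, Theorem 3.5]. The proof concerns a single run, so $\tau_k$ and $\rho_k$ may also be chosen from the iterates. This allows us to remove the test.

**Corollary 3.5.** *Suppose that A1, A2 and (7) hold. The unrestarted method with Wolfe steps is globally convergent in each of the following cases, where $B$ is any fixed symmetric positive definite matrix and $\eta_k=\|B^{-1/2}\Lambda_kB^{-1/2}-I\|$.*

*(a) $\Lambda_{k-1}\preceq(1+\rho_k)\Lambda_k$ for $k\ge2$, and $\sum1/Q_k=\infty$. This includes $\rho_k=1/k$.*

*(b) $\eta_k\le1/\sqrt k$ for all large $k$.*

*(c) The steps satisfy the strong Wolfe conditions and $\eta_k=O(\sqrt{(\log k)/k})$.*

*Proof.* In each case we choose the parameters so that (12) holds. The run is then a run of RSDY.

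For (a), take $B_0=\Lambda_1$, $B_k=\Lambda_k$ and $\tau_k=0$. Then $w_k=0$ and (W) holds.

For (b) and (c), we have $\Lambda_k\to B$, so $mI\preceq B\preceq MI$. Take $B_k=B$, $\rho_k=0$ and $\tau_k=\|w_k\|_{B^{-1}}/\|g_k\|_B$. Since

$$\|B^{-1/2}\Lambda_kg_k-B^{1/2}g_k\|\le\eta_k\|B^{1/2}g_k\|,$$

the angle between these two vectors is at most $\arcsin\eta_k$ when $\eta_k<1$. Hence $1+\tau_k^2\le(1-\eta_k^2)^{-1}$ for large $k$.

In case (b), $1+\tau_k^2\le k/(k-1)$ for large $k$, so $P_k=O(k)$ and (W) holds. In case (c), $\sum_{i\le k}\tau_i=O(\sqrt{k\log k})$, so (S) holds. ∎

Case (a) is easy to enforce. Let $\bar\gamma_i^k\in[m,M]$ be the diagonal entries proposed by the moving asymptotes rule of [14], or by any other rule. Use instead $\gamma_i^1=\bar\gamma_i^1$ and

$$\gamma_i^k=\max\Big\{\bar\gamma_i^k,\ \frac k{k+1}\gamma_i^{k-1}\Big\}\qquad(k\ge2).$$

Then the method converges without any restart. Since $\sum1/k=\infty$, each entry may still cross the whole interval $[m,M]$ infinitely often.

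## 4. Sharpness results

We now show that (W) and (S) cannot be weakened in either parameter. As in the counterexamples of Powell [10] and Dai et al. [4], we prescribe the gradients first and fit a function to them afterwards.

We use the $C^{1,1}$ form of Whitney's extension theorem; see [1, Section 1]. Let $E\subset\mathbb R^n$, and let $F:E\to\mathbb R$ and $V:E\to\mathbb R^n$ satisfy

$$|F(x)-F(x')-V(x')^T(x-x')|\le C\|x-x'\|^2,\qquad\|V(x)-V(x')\|\le C\|x-x'\|$$

for all $x,x'\in E$. Then $F$ extends to a function on $\mathbb R^n$ whose gradient is Lipschitz continuous and equals $V$ on $E$.

**Lemma 4.1.** *Let $\Lambda_k$ $(k\ge1)$ be symmetric positive definite $2\times2$ matrices, and let $g_k,u_k\in\mathbb R^2$ $(k\ge0)$ have the following properties.*

*(a) $0<\inf\|g_k\|\le\sup\|g_k\|<\infty$, and each $u_k$ has nonnegative components.*

*(b) $u_0=-g_0/\|g_0\|^2$. For $k\ge1$, $a_k:=1+g_k^Tu_{k-1}\ge1$ and $u_k=u_{k-1}-a_kq_k$, with $q_k$ as in (14).*

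*(c) $\sum_k\|g_{k+1}-g_k\|/\|u_k\|<\infty$.*

*Then there is a bounded function with Lipschitz gradient on which the unrestarted method, with these matrices, has a run with gradients $g_k$. The steps satisfy the Wolfe conditions for all $0<\delta<\sigma<1$. If all $a_k=1$, they satisfy the strong Wolfe conditions.*

*Proof.* By (b), $g_k^Tu_k=-1$ and $(g_{k+1}-g_k)^Tu_k=a_{k+1}>0$. Hence $\ell_k:=\|g_{k+1}-g_k\|>0$. Starting from $x_0=0$ and $f_0=0$, define

$$t_k=\ell_k/\|u_k\|,\qquad x_{k+1}=x_k+t_ku_k,\qquad f_{k+1}=f_k-t_k=f_k+g_k^T(x_{k+1}-x_k).$$

The values $f_k$ are bounded by (c).

For $i<j$, put $\ell=\sum_{k=i}^{j-1}\ell_k$. The steps have lengths $\ell_k$ and nonnegative components, so $\|x_j-x_i\|\ge\ell/\sqrt2$. Also $\|g_j-g_i\|\le\ell$, and for $l\in\{i,j\}$,

$$|f_j-f_i-g_l^T(x_j-x_i)|=\Big|\sum_{k=i}^{j-1}(g_k-g_l)^T(x_{k+1}-x_k)\Big|\le\ell^2.$$

Whitney's theorem gives a function $F$ with Lipschitz gradient such that $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$.

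Both $F$ and $\nabla F$ are bounded within distance $2$ of $E=\{x_k\}$. Mollify the indicator function of the $1$-neighbourhood of $E$ with a smooth kernel supported in the ball of radius $1/2$. The resulting function $\Theta$ equals $1$ near $E$, vanishes beyond distance $3/2$ from $E$, and has bounded first and second derivatives. Thus $f=\Theta F$ is bounded, has a Lipschitz gradient, and interpolates the same data.

By (16) and induction, $d_k$ is a positive multiple of $u_k$, and we may take $\alpha_kd_k=t_ku_k$. Condition (3) holds because $f_k-f_{k+1}=t_k=-\alpha_kg_k^Td_k$. Finally, $g_{k+1}^Tu_k=a_{k+1}-1\ge0$ gives (4), and gives (5) when $a_{k+1}=1$. ∎

In the next two theorems, $n\ge2$, $0<m<1<M$ and $0<\delta<\sigma<1$ are arbitrary. It suffices to treat $n=2$. For larger $n$, let $f$ depend only on the first two variables and extend $\Lambda_k$ by an identity block. We write $e(\omega)=(\cos\omega,\sin\omega)^T$.

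**Theorem 4.2.** *Let $B_k=I$, $\rho_k=0$, $\tau_k\to0$ and $c>1$.*

*(i) If (W) fails, then there are a bounded function with Lipschitz gradient, diagonal matrices satisfying (7) and $\|\Lambda_k-I\|\le c\tau_k$, and a run of Algorithm RSDY that never restarts and has $\inf\|g_k\|>0$.*

*(ii) If (S) fails, the same holds with strong Wolfe steps.*

*Proof.* Fix $\zeta\in(0,\pi/8)$ with $\tan(\pi/4+2\zeta)\le c$. Replacing finitely many $\tau_k$ by zero makes the test stricter and preserves the convergence of either series. We may therefore assume that $\tau_k\le\zeta/2$ and $c\tau_k\le\min\{1-m,M-1\}$ for all $k$. Put $\varphi_k=\arctan\tau_k$ in case (i), and $\varphi_k=0$ in case (ii).

We construct $u_k=U_ke(\omega_k)$ and signs $s_k$. Start with $U_0=2/\zeta$, $\omega_0=\pi/4$, $g_0=-u_0/U_0^2$ and $s_1=1$. For $k\ge1$, let $\chi_k=\omega_{k-1}+s_k\varphi_k$ and

$$g_k=s_k(\sin\chi_k,-\cos\chi_k)^T,\qquad\Lambda_k=\operatorname{diag}(1-s_k\tau_k\cot\chi_k,\ 1+s_k\tau_k\tan\chi_k).$$

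The vectors $g_k$ and $e(\chi_k)$ are orthonormal, and $\Lambda_kg_k=g_k-\tau_ke(\chi_k)$. Hence $g_k^T\Lambda_kg_k=1$ and (12) holds. Moreover,

$$u_{k-1}=U_{k-1}\big(\cos\varphi_k\,e(\chi_k)+\sin\varphi_k\,g_k\big),\qquad a_k=1+U_{k-1}\sin\varphi_k\ge1.$$

Define $u_k=u_{k-1}-a_kq_k=W_ke(\chi_k)-g_k$, where

$$W_k=U_{k-1}\cos\varphi_k+a_k\tau_k=\begin{cases}\sqrt{1+\tau_k^2}\,U_{k-1}+\tau_k&\text{in case (i)},\\U_{k-1}+\tau_k&\text{in case (ii)}.\end{cases}\tag{24}$$

Thus $U_k=(W_k^2+1)^{1/2}>U_{k-1}$ and $\omega_k=\chi_k+s_k\arctan(1/W_k)$. Set $s_{k+1}=-s_k$ if $s_k(\omega_k-\pi/4)\ge\zeta$, and $s_{k+1}=s_k$ otherwise.

At step $k$ the angle moves in the direction $s_k$ by

$$\Delta_k:=|\omega_k-\omega_{k-1}|\le\varphi_k+1/U_{k-1}\le\zeta.$$

By induction, $-2\zeta\le s_k(\omega_{k-1}-\pi/4)<\zeta$. So all $\omega_k$ and $\chi_k$ lie within $2\zeta$ of $\pi/4$. This gives $\|\Lambda_k-I\|\le c\tau_k$, the bounds (7), and properties (a) and (b) of Lemma 4.1.

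It remains to verify (c). By (24), $U_k\ge\sqrt{P_k}$ in case (i), and $U_k\ge1+\sum_{i\le k}\tau_i$ in case (ii). Also $P_k\le2P_{k-1}$. The failure of (W) or (S), respectively, therefore implies

$$\sum_{k\ge1}\frac{\Delta_k}{U_{k-1}}\le\sum_{k\ge1}\Big(\frac{\varphi_k}{U_{k-1}}+\frac1{U_{k-1}^2}\Big)<\infty.\tag{25}$$

If $s_{k+1}=s_k$, then $\|g_{k+1}-g_k\|\le|\chi_{k+1}-\chi_k|\le\Delta_k+\Delta_{k+1}$. By (25), these indices contribute a finite amount to (c).

If $s_{k+1}\ne s_k$, let $\mathcal I_k$ be the maximal interval of indices ending at $k$ on which the sign is constant. Then $\sum_{i\in\mathcal I_k}\Delta_i\ge\zeta$, so

$$\frac{\|g_{k+1}-g_k\|}{U_k}\le\frac2{U_k}\le\frac2\zeta\sum_{i\in\mathcal I_k}\frac{\Delta_i}{U_{i-1}}.$$

These intervals are disjoint, and (25) proves (c). Lemma 4.1 now applies, with all $a_k=1$ in case (ii). By (12), the resulting run passes every test. ∎

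When $\tau_k\equiv0$, both (W) and (S) reduce to $\sum1/Q_k=\infty$. We turn to the necessity of this condition.

**Theorem 4.3.** *Suppose that $\limsup k\rho_k<2$ and $\sum1/Q_k<\infty$. Then there are a bounded function with Lipschitz gradient, diagonal matrices $\Lambda_k\to I$ satisfying (7) and $\Lambda_{k-1}\preceq(1+\rho_k)\Lambda_k$, and a run of the unrestarted method with strong Wolfe steps for which $\inf\|g_k\|>0$. This is a run of RSDY with $B_k=\Lambda_k$ and $\tau_k=0$.*

*Proof.* (i) *Blocks of iterations.* Choose $b\in(0,2)$ and $k_1\ge1$ such that $\rho_k\le b/k$ for $k>k_1$, and replace $\rho_1,\dots,\rho_{k_1}$ by zero. Then $\sum1/Q_k$ still converges, and $Q_k\le k^b$ for $k\ge1$. Define

$$p_{-1}=p_0=0,\qquad N_j=\big\lceil\sqrt{Q_{p_j}}\big\rceil+1,\qquad p_{j+1}=p_j+N_j\qquad(j\ge0).$$

Block $j$ consists of the indices $p_j<k\le p_{j+1}$. With $z_j=\max\{p_j,k_1\}$,

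$$\log(Q_{p_{j+1}}/Q_{p_j})\le b\,(z_j^{b/2}+2)/z_j.$$

Hence $Q_{p_{j+1}}/Q_{p_{j-1}}\to1$. If $k_1$ is chosen large enough, this ratio is at most $\min\{2,1/m\}$ for all $j\ge0$. The sum of $1/Q_k$ over block $j$ is then at least $N_j/(2Q_{p_j})\ge1/(2N_j)$, so

$$\sum_{j\ge0}1/N_j<\infty.\tag{26}$$

(ii) *The matrices.* Let $\Lambda_0=I$. For $k$ in block $j$, put

$$\Lambda_k=\begin{cases}Q_k^{-1}\operatorname{diag}(Q_{p_{j-1}},Q_{p_j})&\text{if }j\text{ is even},\\Q_k^{-1}\operatorname{diag}(Q_{p_j},Q_{p_{j-1}})&\text{if }j\text{ is odd}.\end{cases}$$

Then $mI\preceq\Lambda_k\preceq I$ and $\Lambda_k\to I$. The matrix $Q_k\Lambda_k$ is nondecreasing, which is the required drift condition. It can change only on entering a block $j$, and then only in its second entry if $j$ is even, or its first entry if $j$ is odd.

(iii) *The vectors.* Put $\vartheta_j=\pi/(2N_j)$, $\omega_0=0$, $U_0=1$ and $u_0=-g_0=e(0)$. For $k$ in block $j$, define

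$$\omega_k=\omega_{k-1}+(-1)^j\vartheta_j,\qquad\nu_k=(-1)^je(\omega_{k-1}+\pi/2),\qquad U_k=\frac{\sqrt{1+\rho_k}\,U_{k-1}}{\cos\vartheta_j},$$

$$u_k=U_k\Lambda_k^{1/2}e(\omega_k),\qquad g_k=-\frac{\Lambda_k^{-1/2}\nu_k}{U_k\sin\vartheta_j}.$$

The angle goes from $0$ to $\pi/2$ in even blocks and returns in odd blocks. Thus $u_k$ has nonnegative components, and $Q_k\Lambda_k$ changes only in a coordinate in which $e(\omega_{k-1})$ vanishes. It follows that, for every $k$ in block $j$,

$$u_{k-1}=\sqrt{1+\rho_k}\,U_{k-1}\Lambda_k^{1/2}e(\omega_{k-1})=U_k\cos\vartheta_j\,\Lambda_k^{1/2}e(\omega_{k-1}).$$

Therefore $g_k^Tu_{k-1}=0$ and $u_k-u_{k-1}=U_k\sin\vartheta_j\,\Lambda_k^{1/2}\nu_k=-q_k$. This is property (b) of Lemma 4.1 with $a_k=1$.

(iv) *Summability.* Since $-N_j\log\cos\vartheta_j\le C/N_j$, (26) gives $\sqrt{Q_k}\le U_k\le C\sqrt{Q_k}$. Hence, for $k$ in block $j$, the quantities $\|u_k\|/N_j$, $U_k\sin\vartheta_j$ and $\|g_k\|$ lie between positive constants independent of $j$ and $k$. This completes property (a).

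Within a block, each component of $g_k$ is, up to sign, a product of three uniformly bounded monotone sequences: an entry of $\Lambda_k^{-1/2}$, a component of $\nu_k$, and $(U_k\sin\vartheta_j)^{-1}$. So the sum of $\|g_{k+1}-g_k\|$ over a block, including the jump to the next block, is at most $C$. Block $j$ thus contributes at most $C/N_j$ to the series in (c). By (26), Lemma 4.1 applies. ∎

The last column of the table in Section 1 now follows.

- For $\rho_k=c/k$ with $1<c<2$, the product $Q_k$ has order $k^c$, and Theorem 4.3 applies. The same examples serve for every larger $c$.
- For $\tau_k=\sqrt{c/k}$ with $c>1$, the product $P_k$ has order $k^c$, so (W) fails. Theorem 4.2(i), with constant $\sqrt c$, gives a failure with $\|\Lambda_k-I\|\le c/\sqrt k$.
- For $\tau_k=(\log k)^c/\sqrt k$ with $c>1/2$, the sum $\sum_{i\le k}\tau_i$ has order $\sqrt k(\log k)^c$. So (S) fails, and Theorem 4.2(ii) applies.

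The second term in (W) decides finer cases. If $\rho_k=0$ and $\tau_k^2=1/k+b/(k\log k)$ for large $k$, then $P_k$ has order $k(\log k)^b$. Thus (W) holds exactly when $b\le2$, although $\sum1/P_k$ diverges only when $b\le1$.

The functions constructed above are nonconvex, and their steps are admissible Wolfe steps that a particular line search routine need not return. If nondiagonal matrices are allowed, the tolerance threshold (S) is attained on a strictly convex quadratic with exact line searches.

**Example 4.4.** Let $f(x)=\frac12x^TAx$ on $\mathbb R^2$, where $A$ is symmetric and $A^{-1}$ has two distinct eigenvalues in $(m,M)$. Let $x_0\ne0$ not be an eigenvector. Take $B_k=A^{-1}$, $\rho_k=0$ and $\tau_k\to0$. Use exact line searches, which satisfy (3) and (5) when $\delta\le1/2$.

Write $\xi_k=A^{1/2}x_k$, $v_k=A^{1/2}u_k$ and $J_k=\det(\xi_k,v_k)$. Then $J_0\ne0$; let $s$ be its sign. With $\xi^\perp$ denoting the counterclockwise rotation of $\xi$ by $\pi/2$, choose

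$$A^{1/2}\Lambda_kA^{1/2}=I-s\tau_k\,\frac{\xi_k(\xi_k^\perp)^T+\xi_k^\perp\xi_k^T}{\|\xi_k\|^2}.$$

After finitely many $\tau_k$ are replaced by zero, (7) holds. Condition (12) holds with equality, and (15) becomes

$$v_k=v_{k-1}-\frac{\xi_k-s\tau_k\xi_k^\perp}{\|\xi_k\|^2}.$$

Since $\xi_k-\xi_{k-1}$ is parallel to $v_{k-1}$, we get $J_k=J_{k-1}+s\tau_k$. The relation $\xi_k^Tv_k=-1$ gives $\|\xi_k\|^2\|v_k\|^2=1+J_k^2$, and the exact line search gives $\|\xi_{k+1}\|^2=J_k^2/\|v_k\|^2$. Consequently,

$$f(x_{k+1})=\frac{f(x_k)}{1+J_k^{-2}},\qquad|J_k|=|J_0|+\sum_{i=1}^k\tau_i.$$

Thus $f(x_k)\to0$ if and only if (S) holds. Otherwise the gradients stay bounded away from zero, even though $\Lambda_k$ tends to the inverse Hessian.

## 5. Conclusions

Under the eigenvalue bounds (7) and Assumptions A1 and A2, the scaled Dai–Yuan method remains globally convergent when the test of [14] is relaxed according to (W), or according to (S) for strong Wolfe steps. No test is needed for the scalings in Corollary 3.5. In particular, the nonsummable drift $\rho_k=1/k$ is admissible. For $n\ge2$, the three thresholds in Section 1 are sharp, and the strong Wolfe conditions tolerate strictly larger perturbations of a fixed scaling than the Wolfe conditions do.

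Necessity has been proved for $\tau_k\to0$ with $\rho_k\equiv0$, and for $\limsup k\rho_k<2$ with $\tau_k\equiv0$. We have not proved it when both sequences are nonzero. The results are worst-case statements, and the numerical effect of avoiding restarts remains to be tested.
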